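\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb E}\def\R{\mathbb R}\def\T{\mathbb T}\def\PP{\mathbb P}\def\FF{\mathbb F}
\def\cH{\mathcal H}\def\cP{\mathcal P}\def\cF{\mathcal F}\def\cQ{\mathcal Q}
\def\cN{\mathcal N}\def\cB{\mathcal B}
\def\bp{\mathbf p}\def\bn{\mathbf n}\def\ff{\mathbf f}\def\bh{\mathbf h}\def\ba{\mathbf a}
\def\sE{\mathsf E}\def\sF{\mathsf F}\def\sG{\mathsf G}
\def\1{\mathbf 1}\def\eps{\varepsilon}\def\ua{\underline a}\def\oa{\overline a}
\def\TV{\mathrm{TV}}

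\begin{document}

\title{\bf Uniqueness by Poisson type common noise\\ for mean field games with controlled jump rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean field games in which the players choose their jump rates in a compact subinterval of $(0,\infty)$, at a bounded and strictly convex cost. The state space is either a finite set, with uniform convexity, or a torus of any dimension, with individual Brownian motions, translation invariant jumps and a smooth Hamiltonian and terminal cost. We show that the jumps can be correlated through a common Poisson measure of finite intensity so that the game has exactly one equilibrium. The correlation is arbitrarily weak, and each player keeps the jump rates that she chooses. The horizon is any finite time, and the costs need be neither monotone nor continuous in the measure variable. For potential games with Lipschitz couplings, we deduce that the associated mean field control problem has a differentiable value function and, on a finite set, that the vanishing noise selects its minimizers.
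\end{abstract}

\noindent\textbf{MSC2020.} 91A16, 49N80, 60G55, 60H50.\smallskip

\noindent\textbf{Keywords.} Mean field games, Poisson common noise, regularization by noise, master equation, mean field optimal control.

\section{Introduction}

Talbi and Touzi \cite{TT} prove It\^o and It\^o-Wentzell formulas for discontinuous flows of conditional laws. They apply them to a mean field control problem in which the particles jump at the atoms of a common Poisson measure, with controlled sizes and intensities, under the assumption that the value function is smooth. In the absence of noise, differentiability of the value function is tied to uniqueness of optimal controls. The corresponding property for games is uniqueness of equilibria, and both may fail without convexity or monotonicity. We show here that a common noise of Poisson type can itself produce uniqueness and differentiability, although a compound Poisson semigroup has no smoothing effect.

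Since the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, uniqueness for mean field games on long horizons has mostly been derived from monotonicity, see \cite{CDLL}. It already fails in games with two states \cite{CDFP,BZ}, and several authors have sought to restore it by a common noise. Foguen Tchuendom \cite{FT} treats linear-quadratic games. Delarue \cite{Del} uses an infinite dimensional noise which does not preserve the mean field structure. Delarue and Ouknine \cite{DO} preserve this structure for first order games on the line, with costs convex in space. The closest result to ours is due to Bayraktar, Cecchin, Cohen and Delarue \cite{BCCD}, who force uniqueness on a finite set by a Wright--Fisher noise. Their players carry random weights, a drift is added near the boundary of the simplex, and the costs are H\"older continuous. Cecchin and Delarue \cite{CD} modify this model to obtain a selection principle for potential games. All these noises are Brownian, and they alter the dynamics of the individual player. Common jumps in finite state games were considered by Bertucci, Lasry and Lions \cite{BLL} and by Belak, Hoffmann and Seifried \cite{BHS}, but we know of no earlier result in which they force uniqueness.

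Our players control the rates of finitely many kinds of jumps, on a finite set or on the torus $\T^d$. The rates are bounded above and away from zero, and the costs satisfy the convexity and spatial regularity conditions of Assumption \ref{ass}. Theorem \ref{thm} provides a coupling of the jumps, through a Poisson measure of finite intensity, with the following properties.
\begin{itemize}
\item Each player jumps at the rates that she chooses, as in the original game. Two given players jump together at rate $O(\eps)$, where $\eps>0$ is as small as we wish.
\item For every initial law there is exactly one equilibrium, even if the players may condition on additional public signals.
\end{itemize}
The costs are only Borel in the measure variable, and need not be separable. The noise depends on the horizon and on bounds on the data. On a finite set the condition on the noise is explicit and does not involve the number of states. A controlled drift is not covered, since we need all of the control to act through the jumps.

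The mechanism is as follows. Between two atoms of the noise, the controls have no effect on the population. The master equation therefore contains no product of the control with a derivative in the measure, which is the term that creates shocks. The difficulty moves to the atoms. The value of jumping depends on how many others jump, and this one-shot game may have many equilibria (Example \ref{ex}). We let a player with rate $a$ take part in an atom with probability $\eps ra$. The mark $r$ is unknown in advance and, as seen by a player who jumps, $\log r$ is uniform on an interval of length $K$. If the population replaces $a$ by $a'$, the logarithm of the moving fraction is translated by $\log(a'/a)$, so its law changes by $O(|a-a'|/K)$ in total variation. For large $K$ the one-shot game is thus a contraction, whatever the bounded continuation value. On the torus the feedback is a function of space, and we also hide its oscillation on small cells behind a random field. The invariance of $dr/r$ used here is the one behind the quasi-invariance of the gamma process \cite{TVY}. Deducing uniqueness from a solution of the master equation is the idea of the four step scheme \cite{MPY}, as in \cite{CDLL,BCCD}.

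Section \ref{sec:model} describes the game and the noise, and Section \ref{sec:main} proves uniqueness. Section \ref{sec:app} turns to mean field control. Two technical lemmas are proved in Appendix \ref{app}.

\medskip
\noindent\textbf{Notations.} $\cP(E)$ is the set of probability measures on $E$, with the weak topology. We write $m(f):=\int f\,dm$, and $|\cdot|_\TV$ and $|\cdot|_\infty$ for the total variation and uniform norms. A kernel $\kappa$ acts on functions by $\kappa f$ and on measures by $m\kappa$. We set $\langle k\rangle:=(1+|k|^2)^{1/2}$. Constants $C$ depend only on the data of the game. Any dependence on the parameters $K,\eps$ of the noise is shown by subscripts.

\section{The game and its common noise}\label{sec:model}

Fix $T>0$, $0<\ua<\oa$ and $A:=[\ua,\oa]^q$. The state space $E$ carries Markov kernels $\kappa_1,\dots,\kappa_q$, and we set $D_j:=\kappa_j-I$ and $D:=(D_1,\dots,D_q)$. A player who takes the action $a\in A$ jumps according to $\kappa_j$ at rate $a_j$. The costs are bounded Borel functions $L:E\times A\times\cP(E)\to\R$ and $G:E\times\cP(E)\to\R$, and
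$$H(x,p,m):=\min_{a\in A}\{L(x,a,m)+a\cdot p\}.$$

\begin{assumption}\label{ass}
$L$ is continuous in $(x,a)$ and strictly convex in $a$, and one of the following holds.

{\rm(F)} $E$ is finite, the player does not move between jumps, and $L-\frac{c_0}2|a|^2$ is convex in $a$ for some $c_0>0$.

{\rm(T)} $E=\T^d$, the player follows a Brownian motion with constant volatility $\sigma>0$ between jumps, and each $\kappa_j$ is the convolution with a probability measure. The functions $G$ and $H$ are $C^\infty$ in $x$ and in $(x,p)$ respectively, and each derivative is bounded on compact sets, uniformly in $m$.
\end{assumption}

We denote by $\hat a(x,p,m)$ the minimizer in $H$, and by $(P_t)$ the semigroup of the motion between jumps. In case (F), the choice $\kappa_j(x,\cdot)=\delta_j$ gives the usual finite state games. In case (T), we have $\hat a=\partial_pH$. One may take for $L$ the sum of $\sum_j[(a_j-\ua)\log(a_j-\ua)+(\oa-a_j)\log(\oa-a_j)]$ and of a coupling $F(x,m)$ with the regularity of $G$.

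In case (F), let $\cH:=\R^E$ and $\|\cdot\|=\|\cdot\|_*:=|\cdot|_\infty$. In case (T), let $\cH$ be the Sobolev space of mixed smoothness with norm
$$\|f\|^2:=\sum_{k\in\mathbb Z^d}\rho_k^2|\hat f_k|^2,\qquad \rho_k:=\prod_{i=1}^d\langle k_i\rangle^\beta,\qquad \beta:=\frac12+\frac1{8d},$$
and define $\|\cdot\|_*$ likewise with $1-\beta$ in place of $\beta$. The ratio of the two weights is at most $\langle k\rangle^{1/4}$. So in both cases $P_t$ and $\kappa_j$ are contractions of $\cH$, and
\begin{equation}\label{smooth}
\|f\|_*\le\|f\|,\qquad \|P_tf\|\le Ct^{-1/8}\|f\|_*,\quad 0<t\le T.
\end{equation}
The next lemma, proved in Appendix \ref{app}, supplies the random field needed on the torus.

\begin{lemma}\label{lem:field}
Assume {\rm(T)}.

{\rm(i)} $\cH$ is an algebra, continuously embedded in $C(E)$. The maps $p\mapsto H(\cdot,p,m)$ and $p\mapsto\hat a(\cdot,p,m)$ are bounded and Lipschitz on bounded subsets of $\cH^q$, with values in $\cH$ and $\cH^q$, uniformly in $m$. For each cube $Q$, multiplication by $\1_Q$ is bounded for $\|\cdot\|_*$.

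{\rm(ii)} There is a symmetric probability measure $\gamma$ on $C(E)$, with equicontinuous support, such that for all bounded Borel $\Psi:C(E)\to\cH$, $b\in\cH$ and $x_0\in E$, writing $\tilde\zeta:=\zeta-\zeta(x_0)$ and $\Delta_b\Psi:=\Psi(\cdot+b)-\Psi$,
\begin{gather}
\Big\|\int\tilde\zeta\,\Psi(\zeta)\,\gamma(d\zeta)\Big\|^2\le C\int\|\Psi\|^2d\gamma,\label{diag}\\
\Big\|\int\Delta_b\Psi(\zeta)\,\gamma(d\zeta)\Big\|+\Big\|\int\tilde\zeta\,\Delta_b\Psi(\zeta)\,\gamma(d\zeta)\Big\|\le C\|b\|\sup\|\Psi\|.\label{shift}
\end{gather}
\end{lemma}

The noise has two parameters, $K\ge1$ and $0<\eps\le1/(2\oa)$. In case (F), let $\gamma:=\delta_0$ and let $\cQ$ be the partition of $E$ into singletons $Q=\{x_Q\}$. In case (T), fix for each $K$ a finite partition $\cQ$ into cubes with centers $x_Q$, so small that
$$K|\zeta(x)-\zeta(x_Q)|\le\ua\, e^{-K}\quad\text{for all }x\in Q,\ \zeta\in\operatorname{supp}\gamma.$$
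The marks $z=(Q,j,r,\zeta)$ range over $Z:=\cQ\times\{1,\dots,q\}\times[e^{-K},1]\times\operatorname{supp}\gamma$. Their intensity is the finite measure
$$\nu:=\frac1\eps\,(\text{counting measure in }(Q,j))\otimes\varrho\otimes\gamma,\qquad \varrho(dr):=\frac{dr}{Kr^2}.$$
At an atom with mark $z$, a player at $x$ with action $a$ jumps according to $\kappa_j$ with probability
\begin{equation}\label{pi}
\pi^z(x,a):=\eps\,\1_Q(x)\big(ra_j+K(\zeta(x)-\zeta(x_Q))\big)\in[0,2\oa\eps],
\end{equation}
independently of the other players. In case (F) this is simply $\eps ra_j\1_Q(x)$. The resulting kernel is $J^{z,a}f:=f+\pi^z(\cdot,a)D_jf$. We use the same notation when $a$ is a function of $x$.

Since $\int r\varrho(dr)=1$ and $\gamma$ is symmetric, the integral of $\pi^z(x,a)$ over the marks of type $j$ equals $a_j$. \emph{The jump rates of a single player are thus those of the original game.} By \eqref{pi}, two given players jump together at a rate at most $2q\oa^2\eps$.

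A \emph{common space} is a filtered probability space $(\Omega^0,\FF^0,\PP^0)$, satisfying the usual conditions, with an $\FF^0$-Poisson measure $\Pi^0=\sum_n\delta_{(\tau_n,z_n)}$ of intensity $dt\otimes\nu$. The filtration may be larger than that of $\Pi^0$, as for the weak equilibria of \cite{CDL}. A private space $(\Omega^1,\PP^1)$ carries independent variables: $X_0$ with law $m_0$, a Brownian motion $B$, and uniform variables $\upsilon_0,\upsilon_1,\dots$ On the product space, $\FF$ is generated by $\FF^0$, $X_0$, $\upsilon_0$, $B$ and the processes $\upsilon_n\1_{\{\tau_n\le t\}}$.

A \emph{control} is an $\FF$-predictable process $\alpha$ with values in $A$. Its state $X$ follows the uncontrolled motion between atoms, and $X_{\tau_n}$ is drawn from $J^{z_n,\alpha_{\tau_n}}(X_{\tau_n-},\cdot)$ by means of $\upsilon_n$. Its conditional law given the common noise is $m^\alpha_t:=\PP^1\circ X_t^{-1}$. A \emph{flow} is a c\`adl\`ag $\FF^0$-adapted process with values in $\cP(E)$. The cost of $\alpha$ against a flow $m$ is
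$$\mathcal J(\alpha;m):=\E\Big[\int_0^TL(X_t,\alpha_t,m_t)\,dt+G(X_T,m_T)\Big].$$

\begin{definition}
A flow $m$ is an equilibrium if $m=m^\alpha$ for some minimizer $\alpha$ of $\mathcal J(\cdot;m)$.
\end{definition}

If $\alpha_t=a_t(X_{t-})$ for an $\FF^0$-predictable random field $a$, then $m=m^\alpha$ is given by the recursion
\begin{equation}\label{rec}
m_t=m_{\tau_n}P_{t-\tau_n}\ \text{ on }[\tau_n,\tau_{n+1}),\qquad m_{\tau_n}=m_{\tau_n-}J^{z_n,a_{\tau_n}},
\end{equation}
where $\tau_0$ is the initial time. All these definitions, and the results below, apply with the same constants on any interval $[t_0,T]\subset[0,T]$.

\section{Uniqueness of the equilibrium}\label{sec:main}

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, there is $K_0\ge1$, and for each $K\ge K_0$ there is $\eps_0>0$, such that the following holds for all $\eps\le\eps_0$. For every initial law and on every common space, the game has exactly one equilibrium $m$. It is adapted to the filtration of $\Pi^0$. Its optimal control is unique, and is given by $\alpha_t=a^*(t,X_{t-},m_{t-})$ for a Borel map $a^*$ which depends neither on $m_0$ nor on the common space. The equilibrium cost is $m_0(U(0,m_0))$, where $U$ is a bounded solution of the master equation \eqref{master} below.

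In case {\rm(F)} one may take
$$\eps_0=\frac1{2\oa},\qquad K_0=\max\Big\{1,\ \frac{8\,(1+|G|_\infty+T|L|_\infty)}{c_0\,\ua}\Big\}.$$
\end{theorem}

We first introduce the quantities which describe the decision of a player. Let $v:Z\to C(E)$ be bounded and Borel. One should think of $v(z)$ as her value function just after an atom with mark $z$. Set $\bp_Q:=(\bp_{Q,1},\dots,\bp_{Q,q})$, $\bp:=(\bp_Q)_Q$, and
\begin{align*}
\bp_{Q,j}[v]&:=\iint r\,D_jv(Q,j,r,\zeta)\,\varrho(dr)\gamma(d\zeta),\\
\bn_Q[v]&:=K\sum_j\iint(\zeta-\zeta(x_Q))\,D_jv(Q,j,r,\zeta)\,\varrho(dr)\gamma(d\zeta),\\
\ff[v,m]&:=\sum_Q\1_Q\big(H(\cdot,\bp_Q[v],m)+\bn_Q[v]\big),\qquad
\ba[p,m]:=\sum_Q\1_Q\,\hat a(\cdot,p_Q,m).
\end{align*}
None of these depends on $\eps$, and $\bn_Q=0$ in case (F). By \eqref{pi},
\begin{equation}\label{ham}
L(x,a,m)+\int\big(J^{z,a}-I\big)v(z)(x)\,\nu(dz)\ \ge\ \ff[v,m](x),
\end{equation}
with equality if and only if $a=\ba[\bp[v],m](x)$.

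Let $w$ be a bounded measurable process on $\Omega^0$ with values in $C(E)$, not necessarily adapted. Following \cite[III.3c]{JS}, we denote by $\sE w_t(z)$ its conditional expectation given the predictable $\sigma$-field of $\Omega^0\times[0,T]\times Z$, under the finite measure $\PP^0(d\omega)\Pi^0(\omega;dt,dz)$. On that $\sigma$-field the measure equals $\PP^0\otimes dt\otimes\nu$. The function $\sE w$ is unchanged if each $w_{\tau_n}$ is replaced by $\E[w_{\tau_n}|\cF^0_{\tau_n}]$. Hence, for a deterministic function $c$,
\begin{equation}\label{proj}
\big\|\E[w_\theta|\cF^0_\theta]\big\|\le c(\theta)\ \text{ for all stopping times }\theta\quad\Longrightarrow\quad\|\sE w_t(z)\|\le c(t)\ \text{ a.e.}
\end{equation}
The same holds for the uniform norm and for Sobolev norms.

The following lemma, proved in Appendix \ref{app}, solves the problem of one player. It is essential that the bound $R$ does not depend on $K$.

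\begin{lemma}\label{lem:one}
Let $m$ be a flow on any common space.

{\rm(i)} There is a unique bounded predictable $v$, with values in $C(E)$, such that
\begin{equation}\label{bsde}
v=\sE w,\qquad w_t=P_{T-t}G(\cdot,m_T)+\int_t^TP_{s-t}\,\ff[v_s,m_{s-}]\,ds.
\end{equation}
For any initial law $\mu$ of the player, her minimal cost is $\mu(\E w_0)$. A control is optimal if and only if $\alpha_t=\ba[\bp[v_t],m_{t-}](X_{t-})$ a.e., and this equality then holds a.s.\ at each $\tau_n$.

{\rm(ii)} There is $R$ depending only on the data, and for each $K$ there is $\eps_0>0$ depending only on $K$ and the data, such that for $\eps\le\eps_0$ we have $\|v\|\le R$ and $\|\E[w_\theta|\cF_\theta^0]\|\le R$ for all stopping times $\theta$. In case {\rm(F)}, $R=|G|_\infty+T|L|_\infty$ and $\eps_0=1/(2\oa)$.
\end{lemma}

We now come to the one-shot game. Let $\cB$ be the set of families $p=(p_{Q,j})$ in $\cH$ with $\|p_{Q,j}\|\le2(R+1)$, and let $\|p\|:=\max_Q(\sum_j\|p_{Q,j}\|^2)^{1/2}$. For $W:\cP(E)\to\cH$, define
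$$W^{m,p}(z):=W\big(mJ^{z,\ba[p,m]}\big),\qquad\text{and}\qquad \bh[v,m]:=\ff[v,m]+\int v\,d\nu.$$

\begin{lemma}\label{lem:shot}
There is $K_0$, depending only on the data, such that the following holds for all $K\ge K_0$, all $m\in\cP(E)$ and all Borel $W$ with $\sup\|W\|\le R+1$.

{\rm(i)} The map $p\mapsto\bp[W^{m,p}]$ is a $\frac12$-contraction of $\cB$. We denote its fixed point by $p^W(m)$, and set $v^W(m):=W^{m,p^W(m)}$.

{\rm(ii)} For every Borel $v:Z\to\cH$ with $\sup\|v\|\le R+1$,
$$\big\|\bp[v]-p^W(m)\big\|+\big\|\bh[v,m]-\bh[v^W(m),m]\big\|_*\le C_{K,\eps}\big\|v-W^{m,\bp[v]}\big\|_{L^\infty(\nu;\cH)}.$$
\end{lemma}

\begin{proof}
(i) The map preserves $\cB$, because $\|D_jf\|\le2\|f\|$ and $r\varrho(dr)$ is a probability measure. Fix $(Q,j)$, and put
$$a:=\hat a_j(\cdot,p_Q,m),\qquad c:=a(x_Q),\qquad y:=rc,\qquad b(y,a):=\frac{y\,a}{Kc}.$$
On $Q$, the probability \eqref{pi} under the feedback $a$ equals
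$$\phi=\eps\big(y+K(\eta-\eta(x_Q))\big),\qquad\text{where }\eta:=\zeta+b(y,a).$$
The measure after the atom is $m+(\1_Q\phi\, m)D_j$, so it depends on $(r,\zeta,a)$ only through $(y,\eta)$. Therefore $W^{m,p}(z)=\Psi(y,\zeta+b(y,a))$, for a Borel function $\Psi$ which is bounded by $R+1$ and does not depend on $p$. We set $\Psi:=0$ where $\phi$ leaves $[0,1]$ on $Q$. Changing variables from $r$ to $y$ gives
\begin{equation}\label{key}
\bp_{Q,j}[W^{m,p}]=\frac1K\int_{ce^{-K}}^{c}\frac{dy}y\int D_j\Psi\big(y,\zeta+b(y,a)\big)\,\gamma(d\zeta).
\end{equation}
Let $a',c'$ correspond to $p'$. The symmetric difference of the two intervals of integration has $dy/y$-measure at most $2|c-c'|/\ua$. It contributes at most
$$\frac{4(R+1)}{K\ua}\,|c-c'|$$
to the norm of the difference of the two expressions \eqref{key}.

In case (F), $\Psi$ does not depend on $\eta$, so there is no other contribution. Since $\hat a$ is $1/c_0$-Lipschitz in $p$, the contraction constant is at most $4(R+1)/(Kc_0\ua)$. This gives the value of $K_0$ in Theorem \ref{thm}.

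In case (T), Lemma \ref{lem:field} (i) yields $\|a\|\le C$ and $|c-c'|+\|a-a'\|\le C\|p-p'\|$. Hence $\|b(y,a)-b(y,a')\|\le C\|p-p'\|/K$ for $y\le\oa$. By \eqref{shift}, the intersection of the two intervals contributes at most $C\|p-p'\|/K$. The contraction constant is thus at most $C/K$.

(ii) The same change of variables applies to $\bn_Q[W^{m,p}]$ and to $\int W^{m,p}d\nu$, with $c\,dy/y^2$ in place of $dy/y$. In case (T) we use \eqref{diag} on the symmetric difference and \eqref{shift} on the intersection. In both cases we obtain that these two quantities are $C_{K,\eps}$-Lipschitz functions of $p\in\cB$, with values in $\cH$.

Let $p:=\bp[v]$, $p^*:=p^W(m)$ and $e:=\|v-W^{m,p}\|_{L^\infty(\nu;\cH)}$. By (i),
$$\|p-p^*\|\le\big\|\bp[v]-\bp[W^{m,p}]\big\|+\big\|\bp[W^{m,p}]-\bp[W^{m,p^*}]\big\|\le Ce+\tfrac12\|p-p^*\|.$$
So $\|p-p^*\|\le Ce$, which also controls the terms $H(\cdot,p_Q,m)$ in $\bh$. The other terms of $\bh$ are linear in $v$. They change by at most $C_{K,\eps}e$ when $v$ is replaced by $W^{m,p}$, by \eqref{diag}, and again when $p$ is replaced by $p^*$. We conclude with the boundedness of multiplication by $\1_Q$.
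\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm}.} Fix $K\ge K_0$ and $\eps\le\eps_0$ as in the two lemmas. For $W$ bounded by $R+1$, set
$$\cN[W](m):=\bh[v^W(m),m]-\nu(Z)\,W(m).$$
The master equation, in mild form and with $U_s:=U(s,\cdot)$, is
\begin{equation}\label{master}
U(t,m)=P_{T-t}G(\cdot,mP_{T-t})+\int_t^TP_{s-t}\,\cN[U_s](mP_{s-t})\,ds.
\end{equation}
With a solution we associate the feedback $a^*(t,\cdot,m):=\ba[p^{U_t}(m),m]$. It is Borel, since the fixed point is a limit of Picard iterates.

\medskip\noindent\textbf{1.} We solve \eqref{master} locally. The quantity $\|\cN[W](m)\|_*$ is bounded by $C_{K,\eps}$. Lemma \ref{lem:shot} (ii), applied with $v=v^{W'}(m)$, gives
$$\|\cN[W](m)-\cN[W'](m)\|_*\le C_{K,\eps}\sup\|W-W'\|.$$
By \eqref{smooth} and the contraction principle, there is $\delta>0$ with the following property. If a terminal condition at some time $t_1$ is Borel and bounded by $R$, then the equation has a Borel solution on $[t_1-\delta,t_1]$ which is bounded by $R+1$. This applies at $t_1=T$, because $\|G(\cdot,m)\|\le R$ by Lemma \ref{lem:one} (ii).

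\medskip\noindent\textbf{2.} Let $U$ be a solution on $[t_0,T]$, bounded by $R+1$. Let $a$ be any $\FF^0$-predictable feedback, and let $m$ be its flow \eqref{rec} started at time $t_0$. Define
\begin{gather*}
\tilde v_t(z):=U(t,m_{t-}J^{z,a_t}),\qquad \tilde f_t:=\bh[v^{U_t}(m_{t-}),m_{t-}]-\int\tilde v_t\,d\nu,\\
\tilde w_t:=P_{T-t}G(\cdot,m_T)+\int_t^TP_{s-t}\tilde f_s\,ds.
\end{gather*}
Using \eqref{master} between consecutive atoms, we obtain the chain rule
\begin{align*}
U(t,m_t)={}&P_{T-t}G(\cdot,m_T)+\int_t^TP_{s-t}\,\cN[U_s](m_s)\,ds\\
&-\sum_{t<\tau_n\le T}P_{\tau_n-t}\big(\tilde v_{\tau_n}(z_n)-U(\tau_n,m_{\tau_n-})\big).
\end{align*}
Hence
$$\tilde w_t-U(t,m_t)=\int_{(t,T]\times Z}P_{s-t}\big(\tilde v_s(z)-U(s,m_{s-})\big)\,\big(\Pi^0(ds,dz)-ds\,\nu(dz)\big).$$
If $t$ is replaced by a stopping time $\theta$, the integrand is bounded and predictable. Since $U(\tau_n,m_{\tau_n})=\tilde v_{\tau_n}(z_n)$, it follows that
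\begin{equation}\label{chain}
\E[\tilde w_\theta|\cF_\theta^0]=U(\theta,m_\theta),\qquad\text{and}\qquad\sE\tilde w=\tilde v.
\end{equation}

\medskip\noindent\textbf{3.} We prove existence. In Step 2, take $a_t=a^*(t,\cdot,m_{t-})$, which makes \eqref{rec} an explicit recursion. Then $\tilde v_t=v^{U_t}(m_{t-})$ and $\tilde f_t=\ff[\tilde v_t,m_{t-}]$. By \eqref{chain}, the pair $(\tilde v,\tilde w)$ solves \eqref{bsde}. Moreover $\ba[\bp[\tilde v_t],m_{t-}]=a_t$. By Lemma \ref{lem:one} (i), the feedback $a$ gives the unique optimal control against $m$. So $m$ is an equilibrium on $[t_0,T]$, it is adapted to the filtration of $\Pi^0$, and its cost is $m_{t_0}(U(t_0,m_{t_0}))$.

Lemma \ref{lem:one} (ii) and \eqref{chain} now give $\|U(t_0,m_{t_0})\|\le R$, for an arbitrary initial law $m_{t_0}$. Step 1 therefore extends $U$ to $[t_0-\delta,T]$. After finitely many steps, $U$ is defined on $[0,T]$.

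\medskip\noindent\textbf{4.} We prove uniqueness. Let $m$ be any equilibrium, and let $(v,w)$ solve \eqref{bsde} for this flow. By Lemma \ref{lem:one}, $\|v\|\le R$ and $m$ is the flow \eqref{rec} of the feedback $a_t=\ba[\bp[v_t],m_{t-}]$. Apply Step 2 to this feedback. Then $\tilde v_t=U_t^{m_{t-},\bp[v_t]}$. Let $e_t:=\|v_t-\tilde v_t\|_{L^\infty(\nu;\cH)}$. Lemma \ref{lem:shot} (ii) gives
\begin{equation}\label{last}
\big\|\bp[v_t]-p^{U_t}(m_{t-})\big\|+\big\|\ff[v_t,m_{t-}]-\tilde f_t\big\|_*\le C_{K,\eps}\,e_t,
\end{equation}
and so, by \eqref{smooth},
$$\|w_t-\tilde w_t\|\le C_{K,\eps}\int_t^T(s-t)^{-1/8}e_s\,ds.$$
For $\lambda>0$, let $N<\infty$ be the essential supremum of $e^{\lambda t}e_t$ over $(t,\omega)$. As $v-\tilde v=\sE(w-\tilde w)$, we deduce from \eqref{proj} that
$$N\le N\,C_{K,\eps}\int_0^\infty s^{-1/8}e^{-\lambda s}ds.$$
Taking $\lambda$ large gives $N=0$. By \eqref{last}, $a_t=a^*(t,\cdot,m_{t-})$ a.e. Both sides are predictable, so they also agree a.s.\ at each $\tau_n$. Thus $m$ is the flow of Step 3. \hfill$\square$

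\begin{example}\label{ex}
The choice of the coupling matters. In the model of \cite[Section 4.1]{TT}, each atom carries a level $\xi$, and all particles whose intensity exceeds $\xi$ jump. This coupling also preserves the individual rates, but it can produce a continuum of equilibria.

Let $E=\{0,1\}$, $q=1$, $\kappa_1(x,\cdot)=\delta_1$, $A=[\frac12,\frac32]$, $m_0=\delta_0$, and
$$L=\tfrac12(a-1)^2,\qquad G(x,m)=-g\,m(\{x\}),\quad g>0.$$
Suppose that the population uses the rate $1+b$ in state $0$ and the rate $1$ in state $1$. It then jumps as one block. Consider a player who uses a control $\alpha$, and let $\theta$ be the first time at which she or the block leaves $0$. They separate before $T$ with probability $s=\E\int_0^{\theta\wedge T}|\alpha_t-1-b|\,dt$.

Compared with following the block, she saves on average at most $|b|s$ in running cost before $\theta$, by convexity, and at most $b^2Ts/2$ afterwards. After a separation, no further atom with $\xi\le\frac32$ occurs with probability at least $e^{-3T/2}$. Her expected terminal cost therefore increases by at least $ge^{-3T/2}s$. Hence every $b\in[-\frac12,\frac12]$ with $|b|+b^2T/2\le ge^{-3T/2}$ gives an equilibrium, however small $g$ and $T$ are. With the coupling \eqref{pi} and $K\ge K_0$, the same game has only one.
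\end{example}

\section{Applications to mean field control}\label{sec:app}

We keep Assumption \ref{ass}, with $K$ and $\eps$ as in Theorem \ref{thm}, and we add the following potential structure. No convexity in $m$ is required.

\begin{assumption}\label{ass2}
$L(x,a,m)=L_0(x,a)+F(x,m)$. The maps $F$ and $G$ are the linear functional derivatives of continuous functions $\sF,\sG:\cP(E)\to\R$, and they are Lipschitz from $(\cP(E),|\cdot|_\TV)$ to $\cH$.
\end{assumption}

Recall that $F$ is a linear functional derivative of $\sF$ if, for all $m$ and $m'$,
$$\sF(m')-\sF(m)=\int_0^1(m'-m)\big(F(\cdot,m+\lambda(m'-m))\big)\,d\lambda.$$

\subsection{Differentiability of the value function}

For an initial law $m$ at time $t$, consider the control problem
\begin{equation}\label{mfc}
V(t,m):=\inf_\alpha\ \E\Big[\int_t^T\big(L_0(X_s,\alpha_s)+\sF(m_s^\alpha)\big)ds+\sG(m^\alpha_T)\Big].
\end{equation}

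\begin{proposition}\label{prop:mfc}
Under Assumptions \ref{ass} and \ref{ass2}, the equilibrium control is the unique optimal control of \eqref{mfc}. The map $U(t,\cdot)$ is Lipschitz from $(\cP(E),|\cdot|_\TV)$ to $\cH$, uniformly in $t$, and it is a linear functional derivative of $V(t,\cdot)$.
\end{proposition}

\begin{proof}
\textbf{Regularity of $U$.} Here $\ba[p,m]$ does not depend on $m$, and Markov kernels contract $|\cdot|_\TV$. Fix $h>0$. For $W$ bounded by $R+1$, let $o(W)$ be the supremum of $\|W(m)-W(m')\|$ over $|m-m'|_\TV\le h$. For such a pair, Lemma \ref{lem:shot} (ii) with $v=v^W(m')$ gives
$$\|\cN[W](m)-\cN[W](m')\|_*\le C_{K,\eps}\big(h+o(W)\big).$$
We insert this in \eqref{master} and estimate $\sup_te^{\lambda t}o(U_t)$ as in Step 4 above. This yields $o(U_t)\le C_{K,\eps}h$.

\medskip\noindent\textbf{Existence of an optimal control.} For $\varphi\in C(\cP(E))$, set
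$$\mathcal I\varphi(m):=\inf_\mu\Big\{\mu(L_0)+\int\big(\varphi(\mu J^z)-\varphi(m)\big)\nu(dz)\Big\}.$$
Here $\mu\in\cP(E\times A)$ has first marginal $m$, and $\mu J^z:=\int J^{z,a}(x,\cdot)\,\mu(dx,da)$. The operator $\mathcal I$ is Lipschitz for the uniform norm. The function $\mathcal I\varphi$ is continuous in total variation, as one sees by using the same kernel $\mu(da|x)$ for two marginals. For $s>0$, the map $m\mapsto mP_s$ is continuous from the weak topology to total variation. Picard iteration thus gives a continuous solution of
$$\varphi_t(m)=\sG(mP_{T-t})+\int_t^T(\sF+\mathcal I\varphi_s)(mP_{s-t})\,ds.$$

For fixed $m$, the measures $\mu$ form a compact set. The expression in braces is continuous on this set, because $J^{z,a}$ is continuous in $a$ and the first marginal is fixed. A Borel function which is continuous on the compact sections of a Borel set has a Borel minimizer \cite{BP}, so we may select a minimizer $\mu(t,m)$ for $\mathcal I\varphi_t(m)$. As $L_0$ is convex and $J^{z,a}$ is affine in $a$, we may replace $\mu(da|x)$ by its barycenter. This defines a feedback.

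For any control, the law $\mu_t$ of $(X_{t-},\alpha_t)$ under $\PP^1$ is $\FF^0$-predictable, and $m^\alpha_{\tau_n}=\mu_{\tau_n}J^{z_n}$. We expand $\varphi_t(m_t^\alpha)$ between atoms and compensate the jumps, as in Step 2 above. This shows that the cost of $\alpha$ is at least $\varphi_t(m)$, with equality for the selected feedback.

\medskip\noindent\textbf{Optimal controls are equilibria.} Let $\alpha$ be optimal and let $\alpha'$ be any control. Using $\upsilon_0$, the player can follow $\alpha'$ with probability $\lambda$ and $\alpha$ otherwise. The conditional law is then $(1-\lambda)m^\alpha+\lambda m^{\alpha'}$. Differentiating the cost at $\lambda=0$ gives $\mathcal J(\alpha';m^\alpha)\ge\mathcal J(\alpha;m^\alpha)$. So $m^\alpha$ is an equilibrium, and Theorem \ref{thm} identifies $\alpha$.

\medskip\noindent\textbf{The derivative.} Let $a_s(\cdot)$ be the random equilibrium feedback from $(t,m)$, with flow $(m_s)$. Apply this same random feedback from $(t,m')$. By \eqref{rec}, its flow satisfies $|m_s'-m_s|_\TV\le|m'-m|_\TV$. By Lemma \ref{lem:one} (i) and \eqref{chain}, its cost against the flow $(m_s)$ is $m'(U(t,m))$. Expanding $\sF$ and $\sG$ around $m_s$, we obtain
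$$V(t,m')\le V(t,m)+(m'-m)\big(U(t,m)\big)+C|m'-m|_\TV^2.$$
We exchange $m$ and $m'$ and use the Lipschitz continuity of $U$ to get the reverse inequality, up to $C_{K,\eps}|m'-m|_\TV^2$. Integration along the segment from $m$ to $m'$ completes the proof.
\end{proof}

\subsection{Selection by vanishing noise}

We now assume (F) and fix $m_0$. Without common noise, a measurable feedback $a:[0,T]\times E\to A$ has a flow $\bar m$ and a cost given by
\begin{gather*}
\frac{d}{dt}\bar m_t=\sum_j(a_{t,j}\bar m_t)D_j,\qquad \bar m_0=m_0,\\
\mathcal J^0(a):=\int_0^T\big(\bar m_t(L_0(\cdot,a_t))+\sF(\bar m_t)\big)dt+\sG(\bar m_T).
\end{gather*}
Let $V^0:=\inf\mathcal J^0$, and let $\mathcal M$ be the set of optimal flows. The following is the selection principle of \cite{CD}, for our noise. It requires no change in the costs of the game.

\begin{proposition}
Let {\rm(F)} and Assumption \ref{ass2} hold, and fix $K\ge K_0$. Let $m^\eps$ be the equilibrium, and let $V^\eps$ be the value of \eqref{mfc} at $(0,m_0)$. Then $|V^\eps-V^0|\le C\sqrt\eps$, and the uniform distance from $m^\eps$ to $\mathcal M$ tends to $0$ in probability as $\eps\to0$.
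\end{proposition}

\begin{proof}
Let $a$ be any $\FF^0$-predictable feedback, $m$ its flow \eqref{rec}, and $\bar m$ its noiseless flow, computed path by path. Then $m$ solves the equation for $\bar m$ up to a martingale, whose bracket is at most $C\eps$ by \eqref{pi}. The inequalities of Doob and Gronwall give $\E\sup_t|m_t-\bar m_t|_\TV\le C\sqrt\eps$. So the cost of $a$ in \eqref{mfc} differs from $\E\mathcal J^0(a)$ by at most $C\sqrt\eps$.

Deterministic feedbacks then give $V^\eps\le V^0+C\sqrt\eps$. The equilibrium feedback $a^\eps$ is optimal by Proposition \ref{prop:mfc}. Hence
$$V^0\le\E\mathcal J^0(a^\eps)\le V^\eps+C\sqrt\eps\le V^0+C\sqrt\eps.$$
As $\mathcal J^0\ge V^0$ on every path, $\mathcal J^0(a^\eps)\to V^0$ in probability.

Finally, any minimizing sequence of deterministic feedbacks has a weak-$*$ convergent subsequence. Along it, the flows converge uniformly to the flow of the limit, and the limit is optimal by convexity of $L_0$. Thus $\mathcal M$ is nonempty, and nearly optimal feedbacks have flows uniformly close to $\mathcal M$.
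\end{proof}

\appendix
\section{Technical results}\label{app}

\subsection{Proof of Lemma \ref{lem:field}}

(i) The embedding in $C(E)$ follows from $\sum\rho_k^{-2}<\infty$. Write $\cH_d$ for $\cH$, with $\cH_0:=\R$. Then $\cH_d=H^\beta(\T;\cH_{d-1})$. Since $\frac12<\beta<1$, we have $\sup_x\|f(x)\|_{\cH_{d-1}}\le C\|f\|_{\cH_d}$, and $\|f\|^2_{\cH_d}$ is equivalent to
$$\int_\T\|f(x)\|_{\cH_{d-1}}^2dx+\iint_{\T^2}\frac{\|f(x)-f(y)\|_{\cH_{d-1}}^2}{|x-y|^{1+2\beta}}\,dx\,dy.$$

We claim that composition with any smooth $\Phi:\R^n\to\R$ is bounded and Lipschitz on bounded subsets of $\cH_d^n$. This is clear for $d=0$. If it holds for $d-1$, the formula above shows that composition is bounded on bounded subsets of $\cH_d^n$. Taking $\Phi(u,v)=uv$, we see that $\cH_d$ is an algebra with a continuous product. The identity
$$\Phi(f)-\Phi(g)=(f-g)\cdot\int_0^1\nabla\Phi\big(g+t(f-g)\big)\,dt$$
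then gives the Lipschitz bound. The constants involve finitely many derivatives of $\Phi$ on a compact set. The claim applies to $H$ and $\hat a$, once they are written as smooth functions of $(\cos2\pi x_i,\sin2\pi x_i)_i$ and $p$.

Multiplication by the indicator of an interval is bounded on $H^s(\T)$ for $0\le s<\frac12$, see \cite{Str}. The last assertion follows by taking tensor products, as $1-\beta<\frac12$.

\medskip\noindent(ii) \textbf{1.} The functions $e_k(x):=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$ form an orthonormal basis of $L^2(E)$, and $(\rho_k^{-1}e_k)$ is one of $\cH$. Let $\gamma_0$ be the law of $\zeta=\sum_k\rho_k^{-1}\xi_ke_k$, where the $\xi_k$ are independent standard Gaussian variables. We view $\xi_k=\rho_k\int\zeta e_k\,dx$ as a function on $C(E)$. With $\vartheta:=1/(32d)$,
$$\sum_k\rho_k^{-2}|e_k(x)-e_k(y)|^2\le C|x-y|^{4\vartheta}.$$
Let $[\,\cdot\,]$ be the $\vartheta$-H\"older seminorm. Kolmogorov's criterion gives $[\zeta]<\infty$ a.s., and the Cauchy--Schwarz inequality gives $[b]\le C\|b\|$. Choose $M$ with $\gamma_0([\zeta]<M)>0$, and set
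$$\gamma:=\chi^2\gamma_0,\qquad\chi(\zeta):=c\,(M-[\zeta])_+,$$
where $c$ normalizes the mass. This measure is symmetric and is supported in $\{[\zeta]\le M\}$.

Let $\gamma_b$ be its translate by $b\in\cH$. By the Cameron--Martin theorem, $\gamma_b=\psi_b^2\gamma_0$ with $\psi_b=\chi(\cdot-b)\,\mathcal E_b^{1/2}$, where $\log\mathcal E_b$ is Gaussian under $\gamma_0$, with mean $-\|b\|^2/2$ and variance $\|b\|^2$. We have $|\chi(\cdot-b)-\chi|\le c[b]$ and $\int(\mathcal E_b^{1/2}-1)^2d\gamma_0=2-2e^{-\|b\|^2/8}$. Therefore
\begin{equation}\label{hel}
\|\psi_b-\psi_0\|_{L^2(\gamma_0)}\le C\|b\|.
\end{equation}
In particular $|\gamma_b-\gamma|_\TV\le C\|b\|$, which bounds the first term of \eqref{shift}.

\medskip\noindent\textbf{2.} For any $f_k\in\cH$,
\begin{equation}\label{conv}
\Big\|\sum_k\rho_k^{-1}e_kf_k\Big\|^2\le C\sum_k\|f_k\|^2.
\end{equation}
It suffices to check this with $e^{2\pi ik\cdot x}$ in place of $e_k$. The $n$-th Fourier coefficient of the sum then has a squared modulus at most
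$$\Big(\sum_k\rho_k^{-2}\rho_{n-k}^{-2}\Big)\Big(\sum_k\rho_{n-k}^2\,|\hat f_k(n-k)|^2\Big).$$
The first factor is a product of one-dimensional convolutions, and it is at most $C\rho_n^{-2}$ because $2\beta>1$. Multiplying by $\rho_n^2$ and summing over $n$ gives \eqref{conv}.

\medskip\noindent\textbf{3.} Let $\|b\|\le1$, and let $\mu\le2(\gamma+\gamma_b)$ be a nonnegative measure. As $\chi$ is bounded,
$$\int\Big(\sum_kt_k\xi_k\Big)^2d\mu\le C\sum_kt_k^2\quad\text{for all }(t_k)\in\ell^2,$$
and the series for $\zeta(x)$ converges in $L^2(\mu)$ for each $x$. Let $\Psi\in L^2(\mu;\cH)$ and $f_k:=\int\xi_k\Psi\,d\mu$. By duality, applied to each coordinate of $\Psi$, we have $\sum_k\|f_k\|^2\le C\int\|\Psi\|^2d\mu$. Moreover,
$$\int\tilde\zeta\,\Psi\,d\mu=\sum_k\rho_k^{-1}\big(e_k-e_k(x_0)\big)f_k.$$
By \eqref{conv}, and by the Cauchy--Schwarz inequality for the terms $e_k(x_0)$, we get
\begin{equation}\label{diagmu}
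\Big\|\int\tilde\zeta\,\Psi\,d\mu\Big\|^2\le C\int\|\Psi\|^2d\mu.
\end{equation}
The choice $\mu=\gamma$ gives \eqref{diag}. It also bounds the second term of \eqref{shift} when $\|b\|>1$.

For $\|b\|\le1$, write
$$\int\tilde\zeta\,\Delta_b\Psi\,d\gamma=\int\tilde\zeta\,\Psi\,d(\gamma_b-\gamma)-\big(b-b(x_0)\big)\int\Psi\,d\gamma_b.$$
The last term has norm at most $C\|b\|\sup\|\Psi\|$, since $\cH$ is an algebra. For the other one, apply \eqref{diagmu} to the measure $\mu=(\psi_b+\psi_0)^2\gamma_0$ and to the function $\Psi\,(\psi_b-\psi_0)/(\psi_b+\psi_0)$, and use \eqref{hel}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:one}}

(i) Denote by $w[v]$ the process in \eqref{bsde}. Since $A$ is bounded, $H$ is Lipschitz in $p$, and so $\ff$ is Lipschitz in $v$ for the uniform norm. By \eqref{proj}, the map $\Gamma v:=\sE w[v]$ is a contraction for the norm $\operatorname{ess\,sup}e^{\lambda t}|v_t(z)|_\infty$ when $\lambda$ is large. This gives existence and uniqueness.

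Let $f_t:=\ff[v_t,m_{t-}]$, let $\alpha$ be a control, and let $\mu_t$ be the law of $(X_{t-},\alpha_t)$ under $\PP^1$. The process $(\mu_t)$ is $\FF^0$-predictable. For fixed $\omega^0$, the law of $X$ evolves by $(P_t)$ between atoms, and $\upsilon_n$ is independent of $(X_{\tau_n-},\alpha_{\tau_n})$. Hence
$$\E^1\Big[G(X_T,m_T)+\int_0^Tf_t(X_t)\,dt\Big]=\mu(w_0)+\sum_{\tau_n\le T}\int\big(J^{z_n,a}-I\big)w_{\tau_n}(x)\,\mu_{\tau_n}(dx,da).$$
We take expectations. In the sum, $w$ is integrated against a predictable signed measure, so it can be replaced by $\sE w=v$ and the sum can be compensated. This gives
\begin{multline*}
\mathcal J(\alpha;m)=\mu(\E w_0)\\
+\E\int_0^T\Big[L(X_{t-},\alpha_t,m_{t-})+\int\big(J^{z,\alpha_t}-I\big)v_t(z)(X_{t-})\,\nu(dz)-f_t(X_{t-})\Big]dt.
\end{multline*}
The minimal cost and the description of the optimal controls now follow from \eqref{ham}. The $\PP^1$-probability that $\alpha_t$ differs from the optimal feedback is a predictable process. If it vanishes a.e., it therefore vanishes a.s.\ at each $\tau_n$.

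\medskip\noindent(ii) By \eqref{proj}, it suffices to bound $\E[w_\theta|\cF^0_\theta]$.

In case (F), repeat the computation above on an event of $\cF^0_\theta$, for a player who starts from $x$ at time $\theta$ and follows the optimal feedback. It shows that $\E[w_\theta(x)|\cF_\theta^0]$ is her conditional expected cost. This is bounded by $|G|_\infty+T|L|_\infty$.

In case (T), we compare $v$ with the solution of a problem in which the player ignores the correlation between her jumps and the common noise. Write $\bar v:=\nu(Z)^{-1}\int v\,d\nu$, and regard it as a constant function of $z$. Then $\ff[\bar v,m]=H(\cdot,D\bar v,m)$, in which the cells no longer appear.

\medskip\noindent\textbf{1.} Let $v^0$ be the fixed point of the contraction $v\mapsto\sE w[\bar v]$, and let $w^0:=w[\bar v^0]$. We use the bound $|H(\cdot,Du,m)|_\infty\le C(1+|u|_\infty)$ and Moser's inequality \cite[Chapter 13]{Tay}, which reads
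$$\|H(\cdot,Du,m)\|_{H^d}\le C(|u|_\infty)\,\big(1+\|u\|_{H^d}\big).$$
They show that the Picard iterates started from $0$ satisfy
$$|v_t|_\infty\le c_1e^{\lambda_1(T-t)},\qquad\|v_t\|_{H^d}\le c_2e^{\lambda_2(T-t)},$$
for constants which depend only on the data. These bounds pass to $v^0$. Since $H^d\subset\cH$, there is $R_0$, depending only on the data, with $\|w^0\|\le R_0$ and $\|v^0\|\le R_0$. We set $R:=R_0+1$.

\medskip\noindent\textbf{2.} Let $v$ be any predictable function with $\|v\|\le R$, and let $v':=\Gamma v$. We claim that, for all stopping times $\theta$,
\begin{equation}\label{energy}
\E\Big[\int_\theta^T\!\!\int\|v'_t-\bar v'_t\|^2\,d\nu\,dt\,\Big|\,\cF^0_\theta\Big]\le C_K.
\end{equation}
By Lemma \ref{lem:field}, $f:=\ff[v,m]$ satisfies $\|f\|_*\le C_K$. So $\|w[v]\|\le C_K$ by \eqref{smooth}.

Denote by a superscript $k$ the coefficients in the basis $(e_k)$, and write $P_te_k=e^{-\lambda_kt}e_k$. Let $u^k$ be the c\`adl\`ag optional projection of $w[v]^k$. Then
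$$du^k=(\lambda_ku^k-f^k)\,dt+dM^k$$
for a square integrable martingale $M^k$. The function $v'^k_t(z)-u^k_{t-}$ is the conditional expectation of $\Delta M^k_t$, in the sense which defines $\sE$. By Jensen's inequality and It\^o's formula,
\begin{align*}
\E\Big[\int_\theta^T\!\!\int|v'^k_t-u^k_{t-}|^2d\nu\,dt\,\Big|\,\cF^0_\theta\Big]
&\le\E\big[[M^k]_T-[M^k]_\theta\,\big|\,\cF^0_\theta\big]\\
&\le\E\Big[|u_T^k|^2+\int_\theta^T\Big(|u^k_t|^2+\frac{|f^k_t|^2}{1+2\lambda_k}\Big)dt\,\Big|\,\cF^0_\theta\Big].
\end{align*}
We multiply by $\rho_k^2$ and sum over $k$. The right-hand side is then at most $C_K$, since $\sum_k\rho_k^2|f^k|^2/(1+2\lambda_k)\le C\|f\|_*^2$. On the left-hand side, the mean $\bar v'$ minimizes the quadratic distance to $v'$. This proves \eqref{energy}.

\medskip\noindent\textbf{3.} Let $\lambda,\delta>0$, with $\delta e^{\lambda T}\le1$. Let $\mathcal C$ be the set of predictable $v$ which satisfy \eqref{energy} in place of $v'$, together with
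$$\|v_t-v^0_t\|\le\delta e^{\lambda(T-t)}\quad\text{a.e.}$$
It contains $v^0=\Gamma\bar v^0$, by Step 2. It is closed under uniform convergence, by Fatou's lemma and the lower semicontinuity of $\|\cdot\|$ on $C(E)$.

For $v\in\mathcal C$ we have $\|v\|\le R$. The measure $\eps\nu$ does not depend on $\eps$, so Lemma \ref{lem:field} gives
\begin{align*}
\big\|\ff[\bar v_t,m]-\ff[\bar v^0_t,m]\big\|&\le C_1\,\delta e^{\lambda(T-t)},\\
\big\|\ff[v_t,m]-\ff[\bar v_t,m]\big\|_*^2&\le C_K\,\eps\int\|v_t-\bar v_t\|^2d\nu,
\end{align*}
where $C_1$ depends only on the data. We use that $P_t$ contracts $\cH$ for the first difference. For the second we use \eqref{smooth}, the Cauchy--Schwarz inequality and \eqref{energy}. We obtain
\begin{equation}\label{close}
\big\|\E\big[w[v]_\theta-w^0_\theta\,\big|\,\cF^0_\theta\big]\big\|\le\frac{C_1}\lambda\,\delta e^{\lambda(T-\theta)}+C'_K\sqrt\eps.
\end{equation}

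Choose $\lambda:=2C_1$ and $\delta:=2C_K'\sqrt\eps$. Then choose $\eps_0\le1/(2\oa)$ so that $\delta e^{\lambda T}\le1$ for $\eps\le\eps_0$. The right-hand side of \eqref{close} is at most $\delta e^{\lambda(T-\theta)}$. By \eqref{proj} and Step 2, $\Gamma$ maps $\mathcal C$ into itself, so its fixed point belongs to $\mathcal C$. For this fixed point, \eqref{close} gives $\|\E[w_\theta|\cF^0_\theta]\|\le R_0+1=R$. \hfill$\square$

\end{document}
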